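# Classification of Lévy processes and distributions with a scaling property under the Esscher transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive importance sampling for the Gaussian and gamma laws exploits the fact that their Esscher transforms are affine images of the original law. We find all models with this property, in every dimension. Laws are assumed nondegenerate, and the property is required on a set of Esscher parameters of positive Lebesgue measure. A law has the property if and only if it is a Gauss–Riesz law, which is built explicitly from independent Gaussian and gamma variables. For Lévy processes we also allow a linear change of time. Up to a drift, a linear change of coordinates and an independent Brownian component, there are then exactly three types: products of gamma–Brownian pairs, a single tempered stable block, and compound Poisson processes with Riesz or marked Gauss–Riesz jumps. Only the first type needs no change of time. Corollaries give a multivariate form of Tweedie's classification, the full exponential families that are transformation models, and the nondegenerate direction-independent limits of affinely normalized Esscher transforms when the parameter domain is open.

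*Keywords:* Esscher transform, exponential family, homogeneous cone, infinitely divisible distribution, Riesz distribution, Tweedie family, variance reduction.

*2020 Mathematics Subject Classification:* 60G51, 60E07, 62E10, 65C05.

## 1 Introduction

An adaptive importance sampler changes its sampling law at every step. This is especially easy when each candidate law is obtained by moving a sample from one fixed law. Arouna [1] used the shift of a Gaussian vector for this purpose. Kawai [20] carried the method, combined with control variates, to the gamma process, whose Esscher transforms are dilations. He pointed out that his procedure depends on this scaling property, and that he knew of no further non-Gaussian infinitely divisible law possessing it.

In this paper, we determine exactly how far the scaling property extends. Theorem 3.1 lists the nondegenerate laws on $\mathbb R^d$ whose Esscher transforms are their own affine images. Theorem 3.2 lists the nondegenerate Lévy processes whose Esscher transforms have the form $AX_{ct}+bt$. In both theorems the property is assumed only for a set of parameters of positive measure. No density, support or symmetry group is prescribed. The answer to Kawai's question is that, among infinitely divisible laws, the only building block besides the Gaussian law is a gamma variable together with a Brownian motion, possibly of dimension zero, evaluated at it. A change of time adds two further types.

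On the line, both problems are classical. The Gaussian and gamma laws were singled out by Lindley [23] and Ferguson [9]. Allowing convolution powers leads to the families of Tweedie [26], Bar-Lev and Enis [4] and Jørgensen [19].

In higher dimensions, invariant exponential families were studied by Barndorff-Nielsen *et al.* [5] and Casalis [7]. Wishart and Riesz families were characterized by Letac [22], Hassairi and Lajmi [13], and Ishi and Kołodziejek [18]. These three characterizations start from a given cone and a given linear group. Balkema, Klüppelberg and Resnick [2, 3] studied families whose members are all of one affine type, which they call stable, in connection with limit laws of Esscher transforms. Multivariate Tweedie models were proposed in [6, 14], and the gamma–Gaussian family appears in [8]. To our knowledge, neither list has previously been determined in general dimension.

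The proof of Theorem 3.1 owes much to the geometry of homogeneous domains. We use the structure theory of Vinberg [27, 28] and the matrix realization of Ishi [16]. The analytic form of the cumulant function that we derive corresponds to the description of homogeneous Hessian domains by Shima [25] and Ishi [17]. The admissible exponents and the triangular construction follow the pattern found for cones by Gindikin [10], Ishi [15], and Graczyk and Ishi [11]. Theorem 3.2 requires a separate argument, since the Lévy measure may be infinite and its symmetries rescale time. There we find an invariant coordinate of the jumps and show that integrability of the small jumps forces the remaining coordinates to be Brownian.

Section 2 defines the scaling properties and constructs the Gauss–Riesz laws. Section 3 states the classifications and their corollaries. Section 4 applies them to adaptive Monte Carlo simulation, Section 5 gives examples, and Section 6 contains closing remarks. The longer proofs are in Appendix A.

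## 2 Preliminaries

We write $f_*\mu$ for the image of a measure and $G^\circ$ for the identity component of a Lie group. A law on $\mathbb R^d$ is *nondegenerate* if no affine hyperplane carries it. A Lévy process $X$ is nondegenerate if the law of $X_1$ is. A linear group is *triangular* if its elements are simultaneously triangular in some real basis. For affine groups, this refers to the usual embedding in $GL(d+1,\mathbb R)$. We use freely that a law is determined by a Laplace transform that is finite near the origin.

### 2.1 Esscher transform and scaling

For a nondegenerate law $\mu$, set
$$\varphi(\lambda):=\ln\int e^{\langle\lambda,x\rangle}\mu(dx),\qquad \Lambda_1:=\{\varphi<+\infty\},\qquad \Lambda:=\operatorname{int}\Lambda_1 .$$
For $\lambda\in\Lambda_1$, the Esscher transform, or tilt, is $\mu_\lambda(dx):=e^{\langle\lambda,x\rangle-\varphi(\lambda)}\mu(dx)$.

If $\mu$ is the law of $X_1$ for a Lévy process with triplet $(\gamma,\Sigma,\nu)$, let $\mathbb Q_\lambda$ have density $e^{\langle\lambda,X_t\rangle-t\varphi(\lambda)}$ on $\mathcal F_t$. Under $\mathbb Q_\lambda$, the process is a Lévy process with Gaussian matrix $\Sigma$ and Lévy measure $e^{\langle\lambda,z\rangle}\nu(dz)$. Moreover, $\lambda\in\Lambda_1$ if and only if $\int_{\|z\|>1}e^{\langle\lambda,z\rangle}\nu(dz)<+\infty$ (Sato [24, Theorem 25.17 and Section 33]).

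**Definition 2.1.** (i) The law $\mu$ has the *scaling property* if, for all $\lambda$ in a subset of $\Lambda_1$ of positive Lebesgue measure, $\mu_\lambda$ is the image of $\mu$ under a map $x\mapsto A_\lambda x+b_\lambda$. The scaling is *linear* if one can take $b_\lambda=0$.

(ii) The process $X$ has the *space-time scaling property* if, for all $\lambda$ in such a set, its law under $\mathbb Q_\lambda$ is the law under $\mathbb P$ of
$$X^\lambda_t:=A_\lambda X_{c_\lambda t}+b_\lambda t,\qquad t\ge0, \tag{2.1}$$
for some matrix $A_\lambda$, vector $b_\lambda$ and constant $c_\lambda>0$.

Both conditions are instances of the identity
$$\varphi(\lambda+\eta)-\varphi(\lambda)=c\,\varphi(A^\top\eta)+\langle b,\eta\rangle,\qquad \eta\in\mathbb R^d. \tag{2.2}$$
Nondegeneracy makes $A$ invertible. The boundary of a convex set is null, so (2.2) holds at some $\lambda\in\Lambda$, and therefore $0\in\Lambda$.

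Let $G$ be the group of affine bijections $g$ with $g\Lambda=\Lambda$ such that $\varphi\circ g-\chi(g)\varphi$ is affine on $\Lambda$ for some $\chi(g)>0$. It is a closed subgroup of the affine group, and $\chi$ is a continuous homomorphism. Write $g\lambda=g0+A_g^{-\top}\lambda$. Then (2.2) holds at $\lambda$ exactly when $\lambda=g0$, $A=A_g$ and $c=\chi(g)$ for some $g\in G$. In the infinitely divisible case, uniqueness of the triplet turns (2.2) into
$$e^{\langle g0,z\rangle}\nu(dz)=\chi(g)\,(A_g)_*\nu(dz),\qquad \Sigma=\chi(g)A_g\Sigma A_g^\top, \tag{2.3}$$
together with a condition that determines $b$.

**Lemma 2.2.** *Let $0\in\Lambda$, and let $G'$ be a closed subgroup of $G$ such that $G'0$ has positive measure. Then the orbit of $0$ under $(G')^\circ$ is open. It equals $\Lambda$ if $\chi=1$ on $G'$, or if $\mu$ is infinitely divisible with $\nu\ne0$.*

*Proof.* The orbit map has constant rank and $G'$ has countably many components. By Sard's theorem the rank is $d$, so the orbit is open. Suppose that $G'$ preserves a Riemannian metric on $\Lambda$. Then the orbit contains a ball of one fixed radius about each of its points. It is therefore closed in $\Lambda$, and equals $\Lambda$.

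If $\chi=1$, the Hessian $S(\lambda)$ of $\varphi$ is such a metric. In the second case, put
$$\kappa(\lambda):=\int\langle z,S(\lambda)^{-1}z\rangle^2e^{\langle\lambda,z\rangle}\nu(dz)\in(0,+\infty).$$
By (2.3), $\kappa(g\lambda)=\kappa(\lambda)/\chi(g)$, so $\kappa S$ is an invariant metric. $\square$

In particular, when $\nu\neq0$, the time factor $c_\lambda=\kappa(0)/\kappa(\lambda)$ is determined by $\lambda$.

### 2.2 Gauss–Riesz laws

A *matrix system* consists of positive integers $n_0,\dots,n_{r+1}$, where $r\ge0$, and linear spaces $\mathcal V_{lk}$ of real $n_l\times n_k$ matrices, $0\le k<l\le r+1$. They must satisfy, for $j<k<l$ in the first two conditions,

- (V1) $A\in\mathcal V_{lk}$ and $B\in\mathcal V_{kj}$ imply $AB\in\mathcal V_{lj}$;
- (V2) $A\in\mathcal V_{lj}$ and $B\in\mathcal V_{kj}$ imply $AB^\top\in\mathcal V_{lk}$;
- (V3) $A\in\mathcal V_{lk}$ implies that $AA^\top$ is a multiple of the identity.

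Put $d_{lk}:=\dim\mathcal V_{lk}$. Let $\mathcal Z$ be the space of symmetric block matrices $M$ with scalar diagonal blocks $M_kI$ and lower blocks in the spaces $\mathcal V_{lk}$. Let $E_k\in\mathcal Z$ have the identity in its $k$-th diagonal block and zeros elsewhere. Let $\Omega\subset\mathcal Z$ be the cone of positive definite elements.

Let $\mathcal H$ be the group of lower block triangular matrices $T$ with diagonal blocks $t_kI$, $t_k>0$, and lower blocks in the spaces $\mathcal V_{lk}$. It acts simply transitively on $\Omega$ by $M\mapsto TMT^\top$ (see [16] or [18, Section 3.1]). Define $\Delta_k(TT^\top):=t_k^2$.

We shall use the following known results.

**Theorem 2.3.** (Vinberg [27], [28, Chapter I]; Ishi [16])

*(i) The identity component of a real linear algebraic group is a product $HK$, with $H$ a connected triangular subgroup and $K$ a compact subgroup.*

*(ii) Let a connected triangular linear group act transitively on an open convex cone of dimension at least two that contains no line, and fix a point of the cone. Then a linear isomorphism carries the cone, the group and the point to $\Omega$, $\mathcal H$ and $I$, for some matrix system.*

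Part (ii) combines Ishi's realization with Vinberg's theorem that the maximal connected triangular automorphism groups of a homogeneous cone are conjugate and simply transitive.

Our parameter space will be $\mathcal Z_0:=\{\lambda\in\mathcal Z:\lambda_0=\lambda_{r+1}=0\}$. Let $\mathcal W_l:=\bigoplus_{k<l}\mathcal V_{lk}$ be the space of block rows to the left of the $l$-th diagonal block, with norm $|\xi|^2:=\operatorname{tr}(\xi\xi^\top)/n_l$. For $\lambda\in\mathcal Z_0$, let $w_l\in\mathcal W_l$ be that part of its $l$-th block row, and let $\lambda_{<l}$ be its leading part with indices below $l$. Define a symmetric operator $R_l$ on $\mathcal W_l$, affine in $\lambda_{<l}$, by
$$\langle\xi,R_l\xi\rangle:=\operatorname{tr}\big(\xi(I-\lambda_{<l})\xi^\top\big)/n_l .$$

Suppose that $I-\lambda=TT^\top$. By (V1), the map $\mathcal T\xi:=\xi T_{<l}$ preserves $\mathcal W_l$. By (V2), its adjoint is $\xi\mapsto\xi T_{<l}^\top$. Thus $R_l=\mathcal T^*\mathcal T$, and $-w_l$ is the image under $\mathcal T^*$ of the corresponding row of $T$. Writing $\Delta_k$ for $\Delta_k(I-\lambda)$, we obtain
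$$\Delta_l=1-\lambda_l-\langle w_l,R_l^{-1}w_l\rangle,\qquad \det R_l=\prod_{k<l}\Delta_k^{d_{lk}},\qquad \Delta_0=1. \tag{2.4}$$
The first formula defines $\Delta_l$ whenever $I-\lambda_{<l}$ is positive definite.

Now choose $a_1,\dots,a_r\ge0$, and put $\mathcal I:=\{l:a_l>0\}\cup\{r+1\}$. For $l\in\mathcal I$, take independent standard Gaussian vectors $\xi_l\in\mathcal W_l$ and gamma variables $\Gamma_l$ of shape $a_l$ and scale one, except that $\Gamma_{r+1}:=1/2$. Form the block rows $U_l:=(\xi_l,\sqrt{2\Gamma_l}\,I,0)$. Define a random linear form $Z$ on $\mathcal Z_0$, and exponents $s_1,\dots,s_r$, by
$$\langle Z,\lambda\rangle:=\sum_{l\in\mathcal I}\frac{\operatorname{tr}(U_l\lambda U_l^\top)}{2n_l},\qquad s_k:=a_k+\frac12\sum_{l\in\mathcal I,\ l>k}d_{lk}. \tag{2.5}$$

**Definition 2.4.** Assume that every $s_k$ is positive. The image of the law of $Z$ under an affine bijection onto $\mathbb R^d$ is a *Gauss–Riesz law*. It is a *Riesz law* if the bijection is linear and $\mathcal W_{r+1}=\{0\}$.

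Riesz laws in this sense include the Wishart laws, and also laws such as that of $(\Gamma,\sqrt\Gamma\,\xi)$, which arise from the blocks $\mathcal V_{l0}$.

**Lemma 2.5.** *Near the origin, the cumulant function of $Z$ is*
$$\varphi(\lambda)=\tfrac12\big(1-\Delta_{r+1}(I-\lambda)\big)-\sum_{k=1}^rs_k\ln\Delta_k(I-\lambda). \tag{2.6}$$
*The law of $Z$ is nondegenerate if and only if every $s_k>0$. In that case $\Lambda_1$ is the open set on which $I-\lambda_{<r+1}$ is positive definite.*

*For $\lambda$ in this set, let $T\in\mathcal H$ satisfy $t_{r+1}=1$ and $TT^\top-(I-\lambda)\in\mathbb RE_{r+1}$. Then the tilt by $\lambda$ is obtained by replacing each $U_l$ with $U_lT^{-1}$. This replacement is an affine function of $Z$, and a linear one if $\mathcal W_{r+1}=\{0\}$.*

*Proof.* See Appendix A. $\square$

## 3 Main results

### 3.1 Distributions

**Theorem 3.1.** *Let $\mu$ be a nondegenerate law on $\mathbb R^d$.*

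*(i) It has the scaling property if and only if it is a Gauss–Riesz law.*

*(ii) It has the linear scaling property if and only if it is a Riesz law.*

*In each case, the property then holds at every $\lambda\in\Lambda_1$.*

### 3.2 Lévy processes

For $0\le\alpha<2$, an *$\alpha$-block* is a process $(S_t,W_{S_t})$ in $\mathbb R^{1+n}$ of the following kind. The process $S$ has no Gaussian part and has Lévy measure $ax^{-1-\alpha}e^{-x}dx$ on $(0,+\infty)$, with $a>0$. If $\alpha<1$, then $S$ is a driftless subordinator and $W$ is an independent standard Brownian motion in $\mathbb R^n$, $n\ge0$. If $\alpha\ge1$, we require $n=0$, so that the block is $S$ alone. Thus a $0$-block is a gamma process together with a Brownian motion subordinated to it.

**Theorem 3.2.** *A nondegenerate Lévy process in $\mathbb R^d$ has the space-time scaling property if and only if, after adding a drift and applying an invertible linear map, it has the form $(W^0,Y)$. Here $W^0$ is a standard Brownian motion, possibly of dimension zero, and $Y$ is an independent process of one of the following types.*

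- *(I) A vector of finitely many independent $0$-blocks, possibly none.*
- *(II) A single $\alpha$-block with $0<\alpha<2$.*
- *(III) A compound Poisson process whose jump law is either a Riesz law or the law of $(1,Z)$, where $Z$ has a Gauss–Riesz law, possibly of dimension zero.*

*The property then holds at every $\lambda\in\Lambda$. It holds with $c_\lambda=1$ on a set of positive measure if and only if the type is (I).*

*In particular, a nondegenerate infinitely divisible law has the scaling property if and only if it is an affine image of the time-one law of such a process of type (I).*

Both theorems are proved in Appendix A.

### 3.3 Consequences

For real $c>0$, let $\mu^{*c}$ denote the law with cumulant function $c\varphi$, when such a law exists. The first corollary extends Tweedie's classification to $\mathbb R^d$. It does not assume infinite divisibility.

**Corollary 3.3.** *Let $\mu$ be nondegenerate. The following are equivalent.*

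*(a) For all $\lambda$ in a set of positive measure, $\mu_\lambda$ is an affine image of a convolution power of $\mu$.*

*(b) The law $\mu$ is a Gauss–Riesz law, or is the law of $X_1$ for a process in Theorem 3.2.*

*Proof.* Only (a)$\Rightarrow$(b) needs proof. By Lemma 2.2, the orbit $G^\circ0$ is open. If $\chi=1$ on $G^\circ$, Theorem 3.1 applies. Otherwise $\chi(G^\circ)=(0,+\infty)$. Then (2.2) shows that $c\varphi$ is a cumulant function for every $c>0$. So $\mu$ is infinitely divisible, and Theorem 3.2 applies. $\square$

Next, nonlinear transformations that preserve the family give no further examples, whatever the sample space.

**Corollary 3.4.** *Let $X$ be a nondegenerate random vector on a probability space with measure $\mathbb P$, and let $d\mathbb Q_\lambda:=e^{\langle\lambda,X\rangle-\varphi(\lambda)}d\mathbb P$ for $\lambda\in\Lambda_1$. Suppose that, for each $\lambda$ in a set of positive measure, a bimeasurable bijection $\Psi$ of the space sends $\mathbb P$ to $\mathbb Q_\lambda$ and sends the family $\{\mathbb Q_\eta\}$ into itself. Then $X$ has a Gauss–Riesz law.*

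*Proof.* If $\Psi_*\mathbb Q_\eta=\mathbb Q_{\eta'}$, comparing densities with respect to $\mathbb Q_\lambda=\Psi_*\mathbb P$ gives
$$\langle\eta,X\circ\Psi^{-1}\rangle=\langle\eta'-\lambda,X\rangle+\text{const}\qquad\text{a.s.}$$
Taking $d$ linearly independent values of $\eta$, we get $X\circ\Psi^{-1}=AX+b$ a.s. Under $\mathbb Q_\lambda$, the left side has the law of $X$ under $\mathbb P$. Hence $A$ is invertible, and Theorem 3.1 applies. $\square$

Finally, we identify the limit laws. The principle that such limits inherit the scaling property comes from [2, 3]. We prove the version needed here in Appendix A.

**Corollary 3.5.** *Let $\mu$ be nondegenerate, with $\Lambda_1$ open. Suppose that there are affine bijections $\alpha_\lambda$ and a nondegenerate law $\rho$ such that $(\alpha_\lambda)_*\mu_\lambda\to\rho$ weakly as $\lambda$ leaves every compact subset of $\Lambda_1$. Then $\rho$ is a Gauss–Riesz law. Every Gauss–Riesz law occurs in this way.*

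## 4 Adaptive Monte Carlo variance reduction with scaling processes

The maps in (2.1) are explicit. For an $\alpha$-block and $\lambda=(\lambda_0,\eta)$, put $\beta:=1-\lambda_0-\|\eta\|^2/2$, and assume $\beta>0$. The tilted Lévy measure is $ax^{-1-\alpha}e^{-\beta x}dx\,\mathcal N(x\eta,xI)(dy)$. Hence (2.3) holds with
$$A_\lambda(x,y)=\Big(\frac x\beta,\ \frac y{\sqrt\beta}+\frac{x\eta}\beta\Big),\qquad c_\lambda=\beta^\alpha. \tag{4.1}$$

In type (III), $c_\lambda$ is the Laplace transform of the jump law, and $A_\lambda$ comes from Lemma 2.5. For jumps $(1,Z)$, the affine map $y\mapsto Ay+b$ of that lemma is used in the linear form $(x,y)\mapsto(x,Ay+xb)$.

On the Brownian component, $A_\lambda=c_\lambda^{-1/2}I$. In all cases, $b_\lambda=\nabla\varphi(\lambda)-c_\lambda A_\lambda\nabla\varphi(0)$.

Let $F$ be a bounded measurable functional of the path on $[0,T]$, and put $C:=\mathbb E_{\mathbb P}[F(X)]$. The estimator of [20] now takes the form
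$$Y(\theta,\lambda,X):=e^{-\langle\lambda,X^\lambda_T\rangle+T\varphi(\lambda)}\Big(F(X^\lambda)-\big\langle\theta,X^\lambda_T-\mathbb E_{\mathbb P}[X_T]\big\rangle\Big).$$
Its mean is $C$, and its variance is
$$V(\theta,\lambda)=\mathbb E_{\mathbb P}\Big[e^{-\langle\lambda,X_T\rangle+T\varphi(\lambda)}\big(F(X)-\langle\theta,X_T-\mathbb E_{\mathbb P}[X_T]\rangle\big)^2\Big]-C^2 .$$
The usual martingale argument [1, 21] therefore covers every process in Theorem 3.2.

**Proposition 4.1.** *Let $X^{(1)},X^{(2)},\dots$ be independent copies of such a process, and let $F$ be bounded. Let $(\theta_k,\lambda_k)$ be a measurable function of $X^{(1)},\dots,X^{(k)}$, with values in a fixed compact set on which $\lambda\in\Lambda$ and $-3\lambda\in\Lambda$. Then*
$$EM_n:=\frac1n\sum_{k=1}^nY(\theta_{k-1},\lambda_{k-1},X^{(k)})\to C\qquad\text{a.s.}$$
*If $(\theta_k,\lambda_k)$ converges a.s. to a deterministic point $(\theta^*,\lambda^*)$, then $\sqrt n(EM_n-C)$ converges in law to $\mathcal N(0,V(\theta^*,\lambda^*))$.*

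*Proof.* The centered summands are martingale differences with conditional variances $V(\theta_{k-1},\lambda_{k-1})$. On the compact set, $V$ is continuous, and the fourth moment of $Y$ is bounded because $-3\lambda\in\Lambda$. The martingale strong law and central limit theorem [12] apply. $\square$

## 5 Illustrations

### 5.1 The plane

The dimension of $\mathcal Z_0$ is $r+\sum d_{lk}$. For $d=2$, Theorem 3.1 therefore leaves five families, up to affine maps:
$$(\xi_1,\xi_2),\qquad(\Gamma,\xi),\qquad(\Gamma_1,\Gamma_2),\qquad(\Gamma,\sqrt\Gamma\,\xi),\qquad(\Gamma+\xi^2/2,\ \xi).$$
The variables in each pair are independent standard Gaussian and gamma variables. In the last family, $\Gamma=0$ is allowed. The first four are the laws of type (I). The fourth is infinitely divisible, but is not an affine image of a product of Gaussian and gamma laws.

### 5.2 Normal tempered stable models

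A tilt of a linear function of a process is induced by a tilt of the process itself. Consider $L_t:=mS_t+\sigma W_{S_t}$, built from an $\alpha$-block with $\alpha<1$ and $n=1$. This is the variance gamma model for $\alpha=0$ and the normal inverse Gaussian model for $\alpha=1/2$. Put $\beta:=1-m\lambda-\sigma^2\lambda^2/2>0$. By (4.1), the Esscher transform of $L$ is realized by
$$L^\lambda_t=\frac{m+\sigma^2\lambda}{\beta}\,S_{\beta^\alpha t}+\frac\sigma{\sqrt\beta}\,W_{S_{\beta^\alpha t}} .$$
Theorem 3.2 shows that, for $\sigma\ne0$, the process $L$ alone does not have the space-time scaling property. Recording the subordinator restores it. In the same way, the compound Poisson process with Gaussian jumps acquires the property once the jump count is recorded, as in type (III).

## 6 Concluding remarks

We have classified the nondegenerate laws and Lévy processes whose Esscher transforms are affine changes of space and, for processes, linear changes of time. The classification fixes the range of the rescaling method of [1, 20]. It leaves three matters aside.

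First, the theorems use a single deterministic clock. Independent processes from Theorem 3.2 can be tilted with separate clocks, but we have not classified more general time changes. Second, Section 5.2 shows that a model may be a projection of a scaling model without being one itself. We do not give an intrinsic test for this. Third, Proposition 4.1 takes the parameter search as given and asserts nothing about its convergence.

## A Proofs

### A.1 Proof of Lemma 2.5

The $l$-th term of (2.5) equals
$$\tfrac12\langle\xi_l,(I-R_l)\xi_l\rangle+\sqrt{2\Gamma_l}\,\langle\xi_l,w_l\rangle+\Gamma_l\lambda_l .$$
Integrate first in $\xi_l$ and then in $\Gamma_l$. By (2.4), its Laplace transform is $(\det R_l)^{-1/2}\Delta_l^{-a_l}$ for $l\le r$, and $(\det R_l)^{-1/2}e^{(1-\Delta_l)/2}$ for $l=r+1$. This proves (2.6) on the whole set where $I-\lambda_{<r+1}$ is positive definite.

The quadratic part of (2.6) at the origin is
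$$\sum_{k=1}^rs_k\big(\lambda_k^2/2+|w_k|^2\big)+|w_{r+1}|^2/2,$$
which gives the criterion for nondegeneracy. As $\lambda$ approaches a boundary point of the above set, $\Delta_1,\dots,\Delta_{r+1}$ stay bounded above and $\prod_{k\le r}\Delta_k\to0$. If all $s_k>0$, then $\varphi\to+\infty$. Monotone convergence along rays and convexity now identify $\Lambda_1$.

Let $u$ be the diagonal entry of $U_l$, and put $|U|^2:=\operatorname{tr}(UU^\top)/n_l$. The density of $U_l$ is proportional to $u^{2a_l-1}e^{-|U_l|^2/2}$. For $l=r+1$, we have $u=1$ and only the exponential factor is present. Tilting replaces $|U_l|^2$ by $|U_lT|^2$, up to an additive constant. The map $U\mapsto UT$ preserves the space of such rows, has constant Jacobian, and multiplies $u$ by $t_l$. Hence, under the tilt, the rows $U_lT$ have the original joint law.

Finally, replacing $U_l$ by $U_lT^{-1}$ amounts to evaluating (2.5) at $T^{-1}\eta T^{-\top}\in\mathcal Z_0\oplus\mathbb RE_{r+1}$ instead of at $\eta\in\mathcal Z_0$. The $E_{r+1}$-component contributes a nonrandom term. It vanishes if $\mathcal W_{r+1}=\{0\}$. $\square$

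### A.2 Proof of Theorem 3.1

Sufficiency and the last assertion follow from Lemma 2.5. For necessity we need three lemmas.

**Lemma A.1.** *If $\mu$ has the scaling property, then a connected triangular subgroup $H$ of $G_1:=\ker\chi$ is transitive on $\Lambda$. If the scaling is linear, $H$ can be chosen so that $\varphi\circ h-\varphi$ is constant for all $h\in H$.*

*Proof.* By Lemma 2.2, $G_1^\circ$ is transitive. Its Lie algebra consists of affine vector fields $\zeta$ for which $\langle\nabla\varphi,\zeta\rangle$ is affine. Choose $d$ such fields that are independent at $0$. Cramer's rule shows that $\nabla\varphi$ is rational.

The affine maps that preserve the rational tensor field $\operatorname{Hess}\varphi$ form an algebraic group containing $G_1$. If $g$ belongs to this group and is close to the identity, then $\varphi\circ g-\varphi$ is affine near $0$. Uniqueness of Laplace transforms then gives $g\in G_1$. So the two groups have the same identity component, and Theorem 2.3(i) gives $G_1^\circ=HK$. The compact group $K$ fixes the barycenter of any of its orbits, which is a point of $\Lambda$. Hence $H$ is transitive.

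In the linear case, apply the same argument to the closed subgroup for which $\varphi\circ g-\varphi$ is constant, with $d\varphi$ in place of the Hessian. $\square$

**Lemma A.2.** *A nondegenerate law with the scaling property and $\Lambda=\mathbb R^d$ is Gaussian.*

*Proof.* For $d=1$, the preceding proof shows that $(1+a\lambda)\varphi'(\lambda)$ is affine for some $a$. Since $\varphi'$ is nonconstant and has no pole, $a=0$. Thus $\varphi$ is quadratic.

For $d>1$, write $\lambda=(u,w)$, where the $w$-axis is an eigenline for the linear parts of $H$. The corresponding coordinate of the random vector has the same affine type under all tilts. By the case $d=1$,
$$\varphi(u,w)=\varphi(u,0)+\beta(u)w+C(u)w^2/2,\qquad C>0 .$$
Let dots denote derivatives along a line in $u$. Convexity gives
$$\ddot\varphi(u,0)+\ddot\beta w+\ddot Cw^2/2\ \ge\ (\dot\beta+\dot Cw)^2/C\qquad\text{for all }w .$$
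The leading coefficients give $\ddot C\ge2\dot C^2/C$. Thus $1/C$ is concave and positive on $\mathbb R^{d-1}$, and so is constant. The inequality then gives $\ddot\beta=0$.

After adding a linear function of $u$ to $w$, we have $\varphi=\varphi_1(u)+Cw^2/2$ up to a linear term. Each $h\in H$ has the form $(u,w)\mapsto(\bar hu,Bw+m(u))$. Since $\varphi\circ h-\varphi$ is affine, its coefficient of $w$ shows that $m$ is constant. Hence $\varphi_1\circ\bar h-\varphi_1$ is affine. The marginal law with cumulant function $\varphi(u,0)$ therefore has the scaling property, and induction applies. $\square$

**Lemma A.3.** *Suppose that $\Phi(u)\exp(\langle w,R(u)^{-1}w\rangle/2)$ is, near the origin, the Laplace transform of a random vector $(X,Y)$. Here $R$ is an affine symmetric matrix function with $R(0)=I$. Then $\Phi(u)(\det R(u))^{1/2}$ is the Laplace transform of a law near the origin.*

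*Proof.* For small fixed $u$, uniqueness in $w$ gives
$$\mathbb E[e^{\langle u,X\rangle};Y\in dy]=\Phi(u)\,\mathcal N(0,R(u)^{-1})(dy).$$
Define $Q$ by $\langle u,Q(y)\rangle:=\langle y,(I-R(u))y\rangle/2$. Multiplying by $e^{-\langle u,Q(y)\rangle}$ and integrating shows that $X-Q(Y)$ has the required transform. $\square$

Now let $\mu$ have the scaling property, and take $H$ from Lemma A.1.

*Step 1: the lines in $\Lambda$.* Let $L$ be the largest subspace with $\Lambda+L=\Lambda$. Write $\lambda=(u,w)$ and $\Lambda=U\times L$, where $U$ is open and convex and contains no line. Each $h\in H$ has the form
$$h(u,w)=(\bar hu,\ B_hw+m_h(u)),\qquad m_h\text{ affine}.$$
If $\bar h$ fixes a point $u\in U$, it preserves the bounded open set $U\cap(2u-U)$. All its integer powers are then bounded. As its eigenvalues are positive, $\bar h$ is the identity. Consequently $N:=\{h\in H:\bar h=\mathrm{id}\}$ is transitive on each fibre $\{u\}\times L$. Lemma A.2, applied on the fibres, gives
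$$\varphi(u,w)=\varphi(u,0)+\langle\beta(u),w\rangle+\tfrac12\langle w,R(u)^{-1}w\rangle,\qquad R(u)>0 .$$

For $h\in N$, the map $B_h$ preserves the positive form $R(u)^{-1}$ and has positive eigenvalues, so $B_h=I$. Since $\varphi\circ h-\varphi$ is affine, its coefficient of $w$, namely $y:=R(u)^{-1}m_h(u)$, does not depend on $u$. Its remaining part $\langle R\beta,y\rangle+\langle y,Ry\rangle/2$ is affine in $u$. By transitivity, every $y\in L$ occurs. Since $Ry=m_h$ is affine, both $R$ and $R\beta$ are affine.

In the linear case $y$ must be zero, so $L=\{0\}$, and we make no change of coordinates. Otherwise, center $\mu$, so that $R\beta$ is linear, and use $w+R(u)\beta(u)$ as the new coordinate $w$. In both cases,
$$\varphi(u,w)=f(u)+q(u,w),\qquad q(u,w):=\tfrac12\langle w,R(u)^{-1}w\rangle .$$
For a general $h\in H$, compare the terms of degree two, one and zero in $w$ in the affine function $\varphi\circ h-\varphi$. This gives, in turn,
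$$R(\bar hu)=B_hR(u)B_h^\top,\qquad m_h(u)=B_hR(u)y\ \text{ for some }y\in L,\qquad f\circ\bar h-f\ \text{ is affine}. \tag{A.1}$$

*Step 2: a homogeneous cone.* The function $q$ is convex, because $R$ is affine and positive definite. Hence
$$D:=\{(u,w,t):u\in U,\ t>q(u,w)\}$$
is an open convex set, and it contains no line. For $h\in H$, $y\in L$ and $c>0$, consider the affine map
$$(u,w,t)\mapsto\Big(\bar hu,\ cB_h\big(w+R(u)y\big),\ c^2\big(t+\langle y,w\rangle+\tfrac12\langle y,R(u)y\rangle\big)\Big).$$
By (A.1), these maps form a group $\tilde H$, and each multiplies $t-q$ by $c^2$. The group is connected and transitive on $D$. It is triangular, with a flag that starts with the $t$-axis, continues through $L$, and ends with the $u$-directions.

Apply Theorem 2.3(ii) to the cone $\{\tau(1,p):\tau>0,\ p\in D\}$, to the group generated by $\tilde H$ and the positive scalars, and to the point $(1;0,0,\frac12)$. Under the diagonal matrices in $\mathcal H$, the spaces $\mathbb RE_k$ and $\mathcal V_{lk}$ have distinct weights.

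The linear form $\tau$ is an eigenvector of the group and equals one at $I$. So $\tau(M)=M_j$ for some $j$, and invariance under the off-diagonal part forces $\mathcal V_{jk}=\{0\}$ for all $k<j$. Likewise, the direction of the $t$-axis is an eigenvector lying in $\overline\Omega$. It is therefore a positive multiple of some $E_i$, with $\mathcal V_{li}=\{0\}$ for all $l>i$. We have $i\ne j$, since $\tau$ vanishes on the $t$-axis.

The vanishing of these blocks allows us to move $j$ to the first position and $i$ to the last, keeping (V1)–(V3). Then
$$D=\Omega\cap\{M_0=1\},\qquad \tilde H=\{T\in\mathcal H:t_0=1\}.$$

Both $t-q$ and $\Delta_{r+1}$ measure the distance to the boundary of $D$ along the $t$-axis. Comparing them at $I$ gives $t-q=\Delta_{r+1}/2$. Project along that axis to identify the parameter space linearly with $\mathcal Z_0$, the parameter $\lambda$ corresponding to $I-\lambda$. Since $t$ is affine in $\lambda$ at the points $I-\lambda$,
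$$q(\lambda)=\tfrac12\big(1-\Delta_{r+1}(I-\lambda)\big)+\text{a linear function}. \tag{A.2}$$
In the linear case $q=0$. By (2.4), this forces $\mathcal W_{r+1}=\{0\}$, and the linear function vanishes.

*Step 3: the function $f$.* Regard $f$ as a function on $D$. By (A.1), $\zeta f$ is affine for each vector field $\zeta$ in the Lie algebra of $\tilde H$. Let $\delta$ be the field that generates the matrices $\operatorname{diag}(I,sI,\dots,sI)$.

On affine functions on $D$, the field $\delta$ is diagonalizable. Its eigenvalues are $0$ on constants, $1$ on the coordinates of the blocks $\mathcal V_{l0}$, and $2$ on the other coordinates. After subtracting an affine function from $f$, we may therefore assume that $\delta f$ is constant.

The Lie algebra is spanned by fields with $[\delta,\zeta]=0$ and fields with $[\delta,\zeta]=-\zeta$, the latter coming from the blocks $\mathcal V_{l0}$. For these fields, $\delta(\zeta f)$ equals $0$ or $-\zeta f$, respectively. The list of eigenvalues shows that $\zeta f$ is constant in both cases. In the linear case this is true from the outset, and nothing is subtracted.

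It follows that $T\mapsto f(TT^\top)-f(I)$ is a continuous homomorphism from $\tilde H$ to $\mathbb R$. It vanishes on the unipotent part, which is generated by commutators. So the original $f$ equals $-\sum_{k=1}^{r+1}s_k\ln\Delta_k$ plus an affine function, for some real $s_k$. As $f$ does not depend on $t$, we have $s_{r+1}=0$.

Together with (A.2), this shows that $\varphi$ has the form (2.6) after a translation of $\mu$. No translation is needed in the linear case.

*Step 4: the exponents.* It remains to show that the $s_k$ have the form (2.5). We remove the block rows one at a time, starting from the last.

By (2.4), Lemma A.3 applies to row $r+1$. It shows that $\prod_{k\le r}\Delta_k^{-(s_k-d_{r+1,k}/2)}$ is a Laplace transform near the origin.

Suppose inductively that $\prod_{k\le l}\Delta_k^{-\sigma_k}$ is the Laplace transform of a law near the origin. Write it as
$$\Phi(\lambda_{<l})\big(1-\lambda_l-\langle w_l,R_l^{-1}w_l\rangle\big)^{-\sigma_l},$$
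and put $a_l:=\sigma_l$. Setting all variables except $\lambda_l$ equal to zero shows that $a_l\ge0$. If $a_l=0$, we pass to row $l-1$ with the same exponents.

If $a_l>0$, the coordinate $\Gamma$ dual to $\lambda_l$ is gamma distributed with shape $a_l$. Uniqueness in $\lambda_l$ shows that the conditional Laplace transform of the other coordinates, given $\Gamma=x$, is
$$\Phi(\lambda_{<l})\exp\big(x\langle w_l,R_l^{-1}w_l\rangle\big).$$
For almost every $x$, this holds on a countable dense set of small arguments, and hence near the origin by convexity and continuity. Fix one such $x>0$, divide the coordinates dual to $w_l$ by $\sqrt{2x}$, and apply Lemma A.3. We pass to row $l-1$ with exponents $\sigma_k-d_{lk}/2$.

At the end we have $a_1,\dots,a_r\ge0$ satisfying (2.5). By Lemma 2.5, the transformed law $\mu$ is the law of $Z$, and nondegeneracy gives $s_k>0$ for all $k$. $\square$

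### A.3 Proof of Theorem 3.2

The formulas at the start of Section 4 verify (2.3) for each listed process. They give $c_\lambda=1$ in type (I). In types (II) and (III), they give a nonconstant analytic function $c_\lambda$, which equals one only on a null set. Since $c_\lambda$ is determined by $\lambda$ when $\nu\ne0$, this proves the assertion about $c_\lambda=1$ for the listed processes.

We prove necessity by induction on $d$. The case $\nu=0$ is immediate, so assume $\nu\ne0$. By Lemma 2.2, $G^\circ$ is transitive on $\Lambda$.

*Step 1: an invariant coordinate.* A Levi subgroup of $G^\circ$ is a linear semisimple group, so it has finite center. The Levi and Iwasawa decompositions therefore give $G^\circ=HK$, with $H$ connected and solvable and $K$ compact. As before, $K$ fixes a point of $\Lambda$, so $H$ is transitive.

Let $J$ be the linear span of the support of $\nu$. By (2.3), each $A_g$ preserves $J$. Lie's theorem gives a nonzero real-linear map $\ell:J\to\mathbb C$ with
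$$\ell\circ A_g=e(g)\,\ell,\qquad e(g)\in\mathbb C\setminus\{0\},\quad g\in H .$$
We claim that $\ell$ is not onto.

Suppose that it is. Let $\pi$ be the image of $\nu$ under $\ell$, with the origin removed. This is a Lévy measure whose support spans $\mathbb R^2=\mathbb C$. By (2.3), each small tilt of $\pi$ is a multiple of its image under a complex scalar. Consider the group $G$ of the planar pure-jump process with Lévy measure $\pi$, and the closed subgroup whose linear parts are complex scalars. By Lemma 2.2, the identity component $\bar G$ of this subgroup is transitive on an open convex planar set.

First suppose that $\bar G$ contains the translations by $s\beta$, $s\in\mathbb R$, for some $\beta\ne0$. By (2.3), $\langle\beta,z\rangle$ is constant $\pi$-a.e. Since the support spans the plane, its affine hull is a line missing the origin. A complex scalar that preserves such a line equals one. Thus $\bar G$ consists of translations, and by transitivity it contains all of them. Then $\pi$ is a point mass, a contradiction.

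Otherwise, taking linear parts embeds the Lie algebra of $\bar G$ in $\mathbb C$. This algebra is then abelian and two-dimensional. So $\bar G$ consists of all maps $\lambda\mapsto p+a(\lambda-p)$, $a\in\mathbb C\setminus\{0\}$, for some point $p$. Its orbits are $\{p\}$ and $\mathbb R^2\setminus\{p\}$. Neither is open and convex, which proves the claim.

We may therefore take $\ell=\langle v,\cdot\rangle$ on $J$, with $v\in\mathbb R^d$ and $e(g)>0$. Let $\nu^1$ and $\nu^0$ be the restrictions of $\nu$ to $\{\ell\ne0\}$ and $\{\ell=0\}$. Then $\nu^1\neq0$, and both measures satisfy (2.3) for $g\in H$.

*Step 2: the law of this coordinate.* Now let $\pi:=\ell_*\nu^1$. The finite measure $x^2\pi(dx)$, once normalized, is a law whose small tilts are dilations of itself. It is either a point mass or, by Theorem 3.1(ii) with $d=1$, the law of a multiple of a gamma variable. After rescaling $v$,
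$$\pi=a\delta_1\qquad\text{or}\qquad\pi(dx)=ax^{-1-\alpha}e^{-x}dx\ \text{ on }(0,+\infty),\quad\alpha<2. \tag{A.3}$$
In particular $\ell\ge0$ $\nu$-a.e., so $tv\in\Lambda$ for every $t<0$. Choose $g_t\in H$ with $g_t0=tv$. Projecting (2.3) by $\ell$ gives, in the two cases of (A.3),
$$\chi(g_t)=e^t,\qquad\text{respectively}\qquad\chi(g_t)=(1-t)^\alpha\ \text{ and }\ e(g_t)=(1-t)^{-1}. \tag{A.4}$$

*Step 3: splitting the process.* Put
$$S_1:=\int zz^\top\nu^1(dz),\qquad S_0:=\Sigma+\int zz^\top\nu^0(dz).$$
Let $J_1$ and $J_0$ be their ranges. These subspaces are invariant under $A_g$, $g\in H$, and their sum is $\mathbb R^d$. For $C_t:=\chi(g_t)^{1/2}A_{g_t}$, (2.3) gives
$$C_tS_0C_t^\top=S_0,\qquad C_tS_1C_t^\top=\int zz^\top e^{t\ell(z)}\nu^1(dz)\longrightarrow0\quad(t\to-\infty).$$
Thus $C_t$ is an isometry of $J_0$ for a fixed Euclidean norm $|\cdot|_0$, while $C_t\to0$ on $J_1$. Hence $\mathbb R^d=J_1\oplus J_0$.

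Up to a drift, $X$ is therefore the sum of two independent processes. The first, $X^1$, lives in $J_1$, has no Gaussian part and has Lévy measure $\nu^1$. The second, $X^0$, lives in $J_0$ and has Gaussian matrix $\Sigma$ and Lévy measure $\nu^0$. Both have the space-time scaling property, with the time factors $\chi(g)$, $g\in H$.

Moreover, $\nu^0=\chi(g_t)(A_{g_t})_*\nu^0$ implies
$$\int|z|_0^4\,\nu^0(dz)=\chi(g_t)^{-1}\int|z|_0^4\,\nu^0(dz).$$
By (A.4), it follows that $\nu^0=0$, unless we are in the second case of (A.3) with $\alpha=0$.

*Step 4: finite activity.* Suppose that $\pi$ is finite, that is, $\pi=a\delta_1$ or $\alpha<0$. Then $X^0$ is Brownian, and $X^1$ is compound Poisson up to a drift. By (2.3), all small tilts of its jump law $\rho$ are linear images of $\rho$.

If $\rho$ is nondegenerate in $J_1$, it is a Riesz law by Theorem 3.1(ii). Otherwise, since its support spans $J_1$, its affine hull is a hyperplane missing the origin. In suitable linear coordinates, $\rho$ is then the law of $(1,Z)$, where $Z$ is nondegenerate and has the scaling property. Theorem 3.1(i) applies to $Z$. This is type (III).

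*Step 5: infinite activity.* Suppose that $0\le\alpha<2$. Use coordinates $(x,y)\in\mathbb R\times\mathbb R^n$ on $J_1$, with $x=\ell$, and disintegrate $\nu^1(dx,dy)=\pi(dx)K_x(dy)$ with probability measures $K_x$.

For small $\eta$, (2.3) shows that the $x$-marginal of $e^{\langle\eta,y\rangle}\nu^1$ is a multiple of a dilation of $\pi$. Its density with respect to $\pi$ is therefore the exponential of an affine function of $x$:
$$\int e^{\langle\eta,y\rangle}K_x(dy)=\exp\big(p(\eta)+x\psi(\eta)\big). \tag{A.5}$$
Use first a countable dense set of $\eta$ in a small ball, and then two admissible values of $x$. This shows that $p$ and $\psi$ may be taken analytic, with $p(0)=\psi(0)=0$, and that (A.5) holds on the ball for every $x$ outside one null set.

By (A.5), $\int\|y\|^2K_x(dy)$ is a polynomial in $x$. It is $\pi$-integrable, while $\pi$ has infinite mass near zero. Its constant term must therefore vanish. So $K_x\to\delta_0$ as $x\downarrow0$ outside the null set. The transforms (A.5) are bounded on the ball as $x\downarrow0$, so they converge to one in its interior. Hence $p=0$.

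It follows that $x\psi$ is a cumulant function for almost every $x>0$, and by addition for every $x>0$. Thus $K_x$ is the law of $W_x$ for a Lévy process $W$. Subtract a multiple of $x$ from $y$ so that $W$ is centered. Its covariance is nonsingular, since $\nu^1$ spans $J_1$, and we normalize it to $I$.

By (A.4), the element $g_{-1}$ acts on $J_1$ as $(x,y)\mapsto(x/2,\ By+xm)$ for some $B$ and $m$. Tilting by $e^{-x}$ leaves the conditional laws $K_x$ unchanged. So (2.3) says that $W_{x/2}$ has the law of $BW_x+xm$ for almost every $x$. Comparing means and covariances gives $m=0$ and $BB^\top=I/2$. The Lévy measure $\omega$ of $W$ then satisfies $\omega/2=B_*\omega$, whence
$$\tfrac12\int\|y\|^4\omega(dy)=\tfrac14\int\|y\|^4\omega(dy).$$
These integrals are finite, so $\omega=0$, and $W$ is a standard Brownian motion.

If $n\ge1$, then $\int\|y\|^2\nu^1=n\int x\,\pi(dx)$ is finite, which forces $\alpha<1$. By the subordination formula [24, Theorem 30.1], $X^1$ is an $\alpha$-block up to a drift.

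If $\alpha>0$, then $X^0$ is Brownian by Step 3, and we have type (II). If $\alpha=0$, then (4.1) and the uniqueness of the time factor for $X^1$ give $\chi=1$ on $H$. So $X^0$ has the scaling property with $c_\lambda=1$, in a smaller dimension. By induction it is of type (I), together with a Brownian component, and the same is then true of $X$. $\square$

### A.4 Proof of Corollary 3.5

The last assertion follows from Lemma 2.5, so we prove the first. Write $\lambda_n\to\partial$ if $\lambda_n$ eventually leaves every compact subset of $\Lambda_1$.

Let $h$ be the supremum of the $\rho$-masses of affine hyperplanes. By tightness, hyperplanes whose masses stay bounded below have a convergent subsequence. The portmanteau theorem then gives $h<1$. In the same way, if $\lambda_n\to\partial$, the largest hyperplane mass of $\mu_{\lambda_n}$ has upper limit at most $h$.

In particular, every supporting hyperplane of the support of $\mu$ is $\mu$-null. Otherwise, tilts along its outer normal would concentrate on it.

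Let $\lambda_n\to\partial$. Along a subsequence, $d\mu_{\lambda_n}/d\mu\to0$ $\mu$-a.e. Indeed, if $\lambda_n$ has a finite limit, then $\varphi(\lambda_n)\to+\infty$ by Fatou's lemma and the openness of $\Lambda_1$. If $\|\lambda_n\|\to+\infty$ and $\lambda_n/\|\lambda_n\|\to u$, the density tends to zero wherever $\langle u,x\rangle$ is below its supremum on the support. Consequently, $\mu_{\lambda_n}$ and $\mu_{\lambda'_n}$ are asymptotically singular whenever $\lambda'_n$ stays in a compact subset of $\Lambda_1$.

Fix $\lambda_n\to\partial$. Put $\rho_n:=(\alpha_{\lambda_n})_*\mu_{\lambda_n}$, and let $\Phi_n$ be its Laplace transform. Since its domain is open, $\Phi_n$ is continuous as a map into $(0,+\infty]$.

Suppose that, along a subsequence, $\eta_n\to\eta$ and $\Phi_n(\eta_n)\to m\in(0,+\infty)$. The tilt $\rho'_n$ of $\rho_n$ by $\eta_n$ converges vaguely to
$$\rho'(dx):=m^{-1}e^{\langle\eta,x\rangle}\rho(dx).$$
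Also, $\rho'_n$ is the image of some $\mu_{\lambda'_n}$ under $\alpha_{\lambda_n}$. The density $d\rho'_n/d\rho_n$ is bounded below on bounded sets, so the two laws are not asymptotically singular along any subsequence. Hence $\lambda'_n\to\partial$, and $(\beta_n)_*\rho'_n\to\rho$ for some affine bijections $\beta_n$.

The maps $\beta_n$ are bounded. Otherwise, along a subsequence, they would send to infinity every point outside some proper affine subspace, locally uniformly. Since $\rho'$ is not carried by a hyperplane, this would contradict tightness. Any limit point $\beta$ satisfies $\beta_*\rho'\le\rho$. If $\rho'$ has total mass greater than $h$, then $\beta$ is invertible, and so $\rho'=(\beta^{-1})_*\rho$. We have proved:

> If the total mass of $\rho'$ exceeds $h$, then $\rho'$ is a probability measure and an affine image of $\rho$.

Choose $m>1$ with $1/m>h$. There can be no subsequence with $\eta_n\to0$ and $\Phi_n(\eta_n)=m$, since $\rho'$ would then have mass $1/m\in(h,1)$. By continuity, there is a ball about the origin on which $\Phi_n<m$ for all large $n$.

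For $\eta$ in the interior of this ball, uniform integrability gives $\Phi_n(\eta)\to\int e^{\langle\eta,x\rangle}\rho(dx)$. Thus $\rho'=\rho_\eta$ has mass one, and is an affine image of $\rho$. Theorem 3.1 completes the proof. $\square$
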